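\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Worst-Case Gaps to the Cut Bound for Single-Unicast Network Codes With Link Errors and for Index Codes With Side Information Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much rate a large cut guarantees when every node must itself correct $\delta$ errors, where $\delta\geq1$ is fixed. First, acyclic networks with one source, one terminal, and $m$ unit-capacity links are considered, with parallel links allowed. Their cut bound is the smallest max-flow left by deleting $2\delta$ incoming links at each node. The worst-case ratio of this bound to the capacity of network codes with link errors is shown to be $\Theta(m/\log m)$. More precisely, for $h\geq2$ and $1<c\leq h$, the fewest links that allow a cut bound of at least $h$ and a capacity of at most $c$ is $\Theta\big(hc/(c-1)+h\log(h/c)\big)$. Next, index codes with side information errors are considered, with $n$ messages and one receiver per message. Here the cut bound is the number of messages needed to meet every $\delta$-cycle, and it limits the number of saved transmissions. The corresponding answers are $\Theta(n)$ and $\Theta\big(hc/(c-1)\big)$. Thus the two problems, known to be equivalent with respect to solvability, differ by a logarithmic factor in this setting. All results cover nonlinear codes over arbitrary finite alphabets.
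\end{abstract}

\section{Introduction}

The theory of network coding began with the result that the multicast capacity of a network equals its minimum cut \cite{flow}. If at most $\delta$ unit-capacity links in the whole network are erroneous, the capacity is the minimum cut less $2\delta$ \cite{YC}. Cut bounds can be loose when links have unequal capacities or nodes are adversarial \cite{KHEA}, \cite{KTT}, and protecting some links from errors makes the problem as hard as multiple-unicast network coding \cite{HLK}. In these models, only the terminals have to be correct.

In index coding \cite{BK}, a sender broadcasts to receivers that already hold some of the messages. The number of transmissions that can be saved is at most the size $\tau$ of a minimum feedback vertex set of the side information graph \cite{BBJK}. By Seymour's theorem on packing cycles \cite{Sey}, $\Omega(\tau/(\log\tau\log\log\tau))$ transmissions can always be saved \cite{CASL}. An equivalence between index coding and network coding was established in \cite{EEL}.

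Kim and No introduced index codes with side information errors (ICSIE) \cite{ICSIE}. In \cite{KN}, they extended the equivalence to these codes and to network codes with link errors (NCLE), in which every node must produce correct outputs although $\delta$ of its inputs are wrong. On the index coding side, a code remains valid when $2\delta$ side information symbols are deleted at each receiver. Through the equivalence, they deduced that a network with an NCLE remains solvable when $2\delta$ incoming links are deleted at each node \cite[Lemma 3 and Theorem 4]{KN}. Each side thus has a cut bound. We ask the reverse question: how much rate does a large cut guarantee, and is the answer the same on the two sides?

The closest results that we know concern abstract systems of functional dependencies, where the rank plays the role of the cut bound. Gadouleau constructed closure operators of any rank whose entropy is arbitrarily close to one \cite{Gad}. Dvir, Gopi, Gu, and Wigderson obtained a ratio of about $n^{0.113}$ between rank and achievable dimension on $n$ elements \cite{DGGW}. Kupavskii and Terekhov gave further examples and showed that rank $h$ guarantees dimension $n/(n-h+1)$ \cite{KT}. A gap to the cut bound caused by exact intermediate recovery is also known for regenerating codes \cite{Tian}.

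We answer the question up to constant factors for every fixed $\delta\geq1$. Let $h\geq2$ and $1<c\leq h$. For acyclic networks with one source and one terminal, with parallel links allowed, the smallest number of links that permits a cut bound of at least $h$ and a capacity of at most $c$ is
\[
\Theta\Big(\frac{hc}{c-1}+h\log\frac hc\Big).
\]
For index coding with one receiver per message, the corresponding number of messages is given by the first term alone. Hence the worst-case gap is $\Theta(m/\log m)$ for networks with $m$ links and $\Theta(n)$ for index coding with $n$ messages. In particular, a cut bound proportional to the size of such a network guarantees a proportional rate, whereas in index coding it does not guarantee that two transmissions can be saved.

The extremal instances come from one family of monotone circuits, whose entropies are controlled by a random walk with positive drift. Several ingredients are borrowed. The splitting step is the expander halver of \cite{AKS}, and repeated halving is used in selection networks \cite{Pip}. Commuting left and right multiplications in an expanding group are used in \cite{DELLM}. The node levels in our coding theorem appear in the analysis of broadcast under locally bounded faults \cite{Koo}, \cite{LPS}.

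Section \ref{sec:pre} gives the two models and their cut bounds. Section \ref{sec:main} proves the coding theorems and constructs the matching instances. Consequences are drawn in Section \ref{sec:prop}, and Section \ref{sec:con} concludes the paper.

\section{Preliminary}\label{sec:pre}

This section fixes the notation and derives the functional dependencies imposed by each type of code.

\subsection{Notations}
\begin{enumerate}
\item The integer $\delta\geq1$ is fixed, and $k=2\delta+1$. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on $\delta$ only.
\item Alphabets have arbitrary finite size $q\geq2$, and entropies are taken to base $q$.
\item For a real number $y$, $(y)^+=\max\{y,0\}$.
\item For subsets $X,S$ of a group, $XS=\{xu:x\in X,u\in S\}$, $S^r$ is the $r$-fold product, and $S^0=\{1\}$.
\end{enumerate}

\subsection{Network Codes With Link Errors}

A \emph{network} $\mathbb G=(V,E)$ is a finite directed acyclic multigraph with a source $s$, which has no incoming links, and a terminal $t\neq s$, which has no outgoing links. Each link carries one symbol. We use the model of \cite{KN} with an error-free source and error resistance capability $\delta$ at all other nodes. The message set is arbitrary, so that scalar and vector codes are both included.

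\begin{definition}
An NCLE with a finite message set $\mathcal M$ assigns a function of the message to each link leaving $s$, a function of the symbols entering $v$ to each link leaving $v\neq s$, and a decoding function to $t$. For every message, the following must hold:
\begin{enumerate}
\item Without errors, $t$ outputs the message.
\item For each $v\neq s$, the outputs of $v$ are unchanged when at most $\delta$ of its error-free incoming symbols are altered.
\end{enumerate}
The rate is $\log_q|\mathcal M|$. The capacity $C(\mathbb G)$ is the supremum of the rates over all alphabets and codes.
\end{definition}

Let $h(\mathbb G)$ be the smallest max-flow from $s$ to $t$ that can be left by deleting at most $2\delta$ incoming links at each node. Call $U\subseteq V$ a \emph{cut} if $t\in U$ and $s\notin U$, and let $d_U(v)$ be the number of links entering $v$ from outside $U$. By the max-flow min-cut theorem,
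\begin{equation}\label{eq:cut}
h(\mathbb G)=\min_U\kappa(U),\qquad \kappa(U)=\sum_{v\in U}\big(d_U(v)-2\delta\big)^+ .
\end{equation}

\begin{lemma}\label{lem:net}
In the error-free operation of an NCLE, the outputs of a node $v\neq s$ are determined by the symbols on any set of its incoming links that omits at most $2\delta$ of them. Consequently, $C(\mathbb G)\leq h(\mathbb G)$.
\end{lemma}
\begin{IEEEproof}
If two messages give incoming words at Hamming distance at most $2\delta$, some word is within distance $\delta$ of both, so the outputs agree. Now take a cut $U$, and at each $v\in U$ omit $\min\{2\delta,d_U(v)\}$ links from outside $U$. The remaining $\kappa(U)$ links entering $U$ determine the outputs of the nodes of $U$ in topological order. Hence they determine the message.
\end{IEEEproof}

This is the bound of \cite[Theorem 4]{KN} in our setting.

\subsection{Index Codes With Side Information Errors}

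An \emph{index coding instance} $\mathcal G$ has messages $\hat X_1,\ldots,\hat X_n$ and $n$ receivers. Receiver $i$ wants $\hat X_i$ and holds the messages indexed by a set $\mathcal X_i$ with $i\notin\mathcal X_i$.

\begin{definition}
An ICSIE is an encoding function on the $q^n$ message vectors such that every receiver can recover its message from the codeword and its side information, even when at most $\delta$ side information symbols are wrong. A code with $Q$ codewords saves $n-\log_qQ$ transmissions. The supremum of this saving over all alphabets and codes is denoted by $\sigma(\mathcal G)$.
\end{definition}

As in \cite{ICSIE}, a \emph{$\delta$-cycle} is a nonempty set $B$ of indices with $|\mathcal X_i\cap B|\geq k$ for all $i\in B$. The cut bound $\tau(\mathcal G)$ is the smallest size of a set that meets every $\delta$-cycle. Thus $n-\tau(\mathcal G)$ is the generalized independence number of \cite{ICSIE}.

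\begin{lemma}\label{lem:ind}
Suppose that an ICSIE saves $R$ transmissions. Then there is a random message vector of entropy at least $R$ in which each $\hat X_i$ is determined by any part of its receiver's side information that omits at most $2\delta$ symbols. Consequently, $\sigma(\mathcal G)\leq\tau(\mathcal G)$.
\end{lemma}
\begin{IEEEproof}
Some codeword has at least $q^R$ preimages. Take the uniform distribution on them and argue as in Lemma \ref{lem:net}. Two distinct preimages then differ exactly on a $\delta$-cycle, so a set meeting all $\delta$-cycles distinguishes them.
\end{IEEEproof}

\section{Worst-Case Gaps for Network Codes With Link Errors and Index Codes With Side Information Errors}\label{sec:main}

We first construct codes from large cuts. We then build circuits that tolerate many faults but carry little entropy, and convert them to network coding instances and to index coding instances.

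\subsection{Codes Guaranteed by a Large Cut}

A \emph{thread} is a set $T$ of links such that $t$, and every node other than $s$ with an outgoing link in $T$, has at least $k$ incoming links in $T$. A thread conveys one symbol from $s$ to $t$, each node forwarding the majority of $k$ incoming copies. Link-disjoint threads can be used simultaneously.

\begin{lemma}\label{lem:thread}
If $\mathbb G$ has at most $m$ links and $h(\mathbb G)\geq y>0$, then $\mathbb G$ has a thread with at most $\frac32k^{m/y}$ links.
\end{lemma}
\begin{IEEEproof}
Define levels in topological order. Let $\ell(s)=0$. For $v\neq s$, list the levels of the tails of its incoming links with multiplicity, and let $\ell(v)$ be one plus the $k$th smallest entry. Put $\ell(v)=\infty$ if there are fewer than $k$ entries.

For an integer $0\leq j<\ell(t)$, the set $U_j=\{v:\ell(v)>j\}$ is a cut. A node of $U_j$ has at most $2\delta$ incoming links from levels below $j$. Thus $\kappa(U_j)$ is at most the number of links whose tail has level exactly $j$. These sets of links are disjoint and each has size at least $y$, so $\ell(t)\leq m/y$.

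Starting from $t$, recursively choose $k$ incoming links whose tails have smaller level. The result is a thread with at most $k+k^2+\cdots+k^{\ell(t)}\leq\frac32k^{m/y}$ links.
\end{IEEEproof}

\begin{proposition}\label{prop:code}
Let $h\geq1$ be an integer. If a network $\mathbb G$ has $m$ links and $h(\mathbb G)\geq h$, then
\begin{equation}\label{eq:codes}
C(\mathbb G)\geq\frac h3\,k^{-2m/h}\qquad\text{and}\qquad C(\mathbb G)\geq\frac m{m-h+1}.
\end{equation}
If an index coding instance $\mathcal G$ has $n$ messages and $\tau(\mathcal G)\geq h$, then $\sigma(\mathcal G)\geq n/(n-h+1)$.
\end{proposition}
\begin{IEEEproof}
Removing a link lowers each $\kappa(U)$ by at most one. Therefore, while at most $h/2$ links have been removed, Lemma \ref{lem:thread} supplies another thread with at most $\frac32k^{2m/h}$ links, which we remove. This yields more than $\frac h3k^{-2m/h}$ disjoint threads and proves the first bound.

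Next, for each set of $h-1$ links, choose a thread avoiding it. Each link lies in at most $\binom{m-1}{h-1}$ of the $\binom m{h-1}$ chosen threads. Use symbols of $\binom{m-1}{h-1}$ bits and send one bit along each thread. The rate is the ratio of these two numbers, which is $m/(m-h+1)$.

A $\delta$-cycle $B$ saves one transmission \cite{ICSIE}. Indeed, the sender transmits the differences of consecutive messages of $B$, and each receiver in $B$ takes the majority of $k$ estimates. Choose a $\delta$-cycle avoiding each set of $h-1$ messages. Use messages of $\binom{n-1}{h-1}$ bits, assign different bits to different cycles, and send unused bits uncoded. This saves $\binom n{h-1}$ bits.
\end{IEEEproof}

The last two bounds are the counterparts of the bound of \cite{KT}. The first bound uses the acyclic structure and will turn out to have no counterpart in index coding.

\subsection{Circuits on a Cayley Graph}

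A \emph{circuit} is an acyclic Boolean circuit of input gates, AND gates, and OR gates, with some gates designated as outputs. A non-input gate $g$ has two predecessors $g'$ and $g''$, which may coincide. A \emph{faulty} gate takes the value $1$ regardless of its predecessors. Besides Boolean values, we attach random variables to the gates.

\begin{definition}
Finite random variables $(Y_g)$ are \emph{compatible} with a circuit if the following hold:
\begin{enumerate}
\item For an AND gate, $Y_g$ is a function of the pair $(Y_{g'},Y_{g''})$.
\item For an OR gate, $Y_g$ is a function of $Y_{g'}$ and is also a function of $Y_{g''}$.
\end{enumerate}
\end{definition}

It helps to read the value $1$ at $g$ as saying that $Y_g$ is known. A \emph{comparator} replaces two wires by their OR and their AND.

\begin{observation}\label{ob:comp}
Comparators are monotone and preserve the number of ones. Hence the output of a sequence of comparators with $f$ faulty gates is its fault-free output with at most $f$ zeros changed to ones.
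\end{observation}

We use the following standard expanders \cite[Ch.~4]{Lub}. Let $\Gamma$ be the group $\mathrm{SL}_2$ over a prime field, and let $w=|\Gamma|$. Let $S_0$ consist of the identity, the matrices $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, and their inverses. There is an absolute constant $\xi>0$ such that $|XS_0|\geq(1+\xi)|X|$ for every $X\subseteq\Gamma$ with $|X|\leq w/2$.

Fix an integer $a$ with $(1+\xi)^a\geq8$, and put $S=S_0^a$ and $d=5^a$. Then $S=S^{-1}$, $1\in S$, $|S|\leq d$, and
\begin{equation}\label{eq:exp}
|XS^j|\leq w/2\quad\Longrightarrow\quad|X|\leq8^{-j}|XS^j|.
\end{equation}
Taking inverses gives the same statement for $S^jX$. For $j=\lceil\log_8w\rceil$, (\ref{eq:exp}) forces $|S^j|>w/2$, and so $S^D=\Gamma$ for $D=2\lceil\log_8w\rceil$. By Bertrand's postulate, for every $y\geq1$ we can choose $\Gamma$ with $y\leq w=O(y)$.

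A \emph{block} is a family $A=(A(x))_{x\in\Gamma}$ of gates. Given compatible random variables, write $Y_A(X)=(Y_{A(x)})_{x\in X}$ and $Y_A=Y_A(\Gamma)$. The \emph{profile} of $A$ is the average entropy of a ball of radius $r$:
\[
e_A(r)=\frac1w\sum_{x\in\Gamma}H\big(Y_A(xS^r)\big)\quad(r\geq0),\qquad e_A(-1)=0.
\]
Note that $e_A(r)=H(Y_A)$ for $r\geq D$. We use four operations on blocks.
\begin{enumerate}
\item The \emph{union} of $A$ and $B$ has the gates $A(x)\vee B(x)$.
\item The \emph{dilation} of $A$ has the gates $\bigvee_{u\in S}A(xu)$.
\item The \emph{erosion} of $A$ has the gates $\bigwedge_{u\in S}A(xu)$.
\item For $0<\eta<1$, let $j=\lceil\log_8(1/\eta)\rceil$. The \emph{$\eta$-split} of $(A,B)$ takes each $u\in S^j$ in turn and replaces the current pair $(A,B)$ by $(A',B')$, where
\begin{equation}\label{eq:layer}
A'(ux)=A(ux)\vee B(x),\qquad B'(x)=A(ux)\wedge B(x)\qquad(x\in\Gamma).
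\end{equation}
The first block of the final pair is called \emph{heavy} and the second \emph{light}.
\end{enumerate}
In 2) and 3), each output is computed by its own chain of two-input gates. The first three operations use $O(w)$ gates. An $\eta$-split consists of comparators and uses at most $2d^jw$ gates, which is $w$ times a polynomially bounded function of $1/\eta$.

\begin{lemma}\label{lem:ops}
Let the input blocks of an operation contain $z$ ones in total, and let $f$ of its new gates be faulty. The following hold, where the inequalities on profiles are valid for all compatible random variables and all $r\geq0$.
\begin{enumerate}
\item The union $Z$ has at most $z+f$ ones, and $e_Z(r)\leq\min\{e_A(r),e_B(r)\}$.
\item The dilation $Z$ has at most $dz+f$ ones, and $e_Z(r+1)\leq e_A(r)$.
\item The erosion $Z$ satisfies $e_Z(r-1)\leq e_A(r)$. If $z\leq w/2$, it has at most $z/8+f$ ones.
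\item The two outputs $Z,Z'$ of an $\eta$-split satisfy $e_Z(r)+e_{Z'}(r)\leq e_A(r)+e_B(r)$. If $z\leq w/2$ and $f=0$, the light block has at most $\eta z$ ones.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In the first three operations, a fault changes at most one output, so it suffices to count ones without faults. Part 1) is immediate. In a dilation, each input affects at most $d$ outputs, and $Y_Z(XS)$ is a function of $Y_A(X)$ because $S=S^{-1}$. In an erosion, $Y_Z(X)$ is a function of $Y_A(XS)$. Moreover, if $X$ is the set of ones of $Z$, then $A$ equals $1$ on $XS$, and (\ref{eq:exp}) applies.

For 4), consider one layer (\ref{eq:layer}) and a set $X\subseteq\Gamma$. The variable $Y_{A'}(uX)$ is a function of each of $Y_A(uX)$ and $Y_B(X)$, so its entropy is at most their mutual information. The entropy of $Y_{B'}(X)$ is at most their joint entropy. Adding these bounds gives
\[
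H\big(Y_{A'}(uX)\big)+H\big(Y_{B'}(X)\big)\leq H\big(Y_A(uX)\big)+H\big(Y_B(X)\big).
\]
Take $X=xS^r$, so that $uX=(ux)S^r$, and average over $x$. This shows that no layer increases the sum of the two profiles.

Without faults, values in the first block never decrease and values in the second never increase. Hence, if $X$ is the set of ones of the light block, the heavy block equals $1$ on $S^jX$. Thus $|S^jX|\leq z\leq w/2$, and $|X|\leq8^{-j}z\leq\eta z$.
\end{IEEEproof}

Dilation gains radius but multiplies the ones, while erosion removes ones but loses radius. The next circuit uses a split to gain in both respects on average.

Put $\gamma=8d^5$. A circuit is called \emph{$\alpha$-stable} if its output has at most $\alpha z+\gamma f$ ones whenever its inputs have $z$ ones, $f$ non-input gates are faulty, and $\gamma(z+f)\leq w$.

\begin{lemma}\label{lem:R}
There is a $\frac12$-stable circuit $\mathcal R$ with $O(w)$ gates, one input block $A$, and one output block $Z$, for which all compatible random variables satisfy
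\begin{equation}\label{eq:R}
2e_A(r)\geq e_Z(r-1)+e_Z(r+2)\qquad(r\geq0).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Apply an $\eta$-split to $(A,A)$ with $\eta=1/(8d^2)$. Erode the heavy block once, dilate the light block twice, and let $Z$ be the union of the results. Then (\ref{eq:R}) follows from Lemma \ref{lem:ops}.

Suppose that $\gamma(z+f)\leq w$. By Lemma \ref{lem:ops} and Observation \ref{ob:comp}, the heavy block has at most $2z+f\leq w/2$ ones and the light block has at most $2\eta z+f$. The number of ones in $Z$ is therefore at most
\[
\Big(\frac{2z+f}8+f\Big)+d^2(2\eta z+2f)+f\leq\frac z2+\gamma f .
\]
\end{IEEEproof}

Inequality (\ref{eq:R}) describes a walk on the radius with steps $-1$ and $+2$, which is lost when it reaches $-1$. The next circuit starts most of the walk at a large radius.

\begin{lemma}\label{lem:T}
Let $J\geq1$ and $p=2^{J+1}-1$. There is a $2$-stable circuit $\mathcal T_p$ with $O(pw)$ gates, input blocks $A_1,\ldots,A_p$, and one output block $Z$, for which all compatible random variables satisfy
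\begin{equation}\label{eq:T}
\sum_{i=0}^J2^ie_Z(5i)\leq\sum_{j=1}^pe_{A_j}(0).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We build collections $P_0,\ldots,P_J$ of blocks with $|P_i|=2^{J-i+1}-1$, where $P_0$ consists of the inputs. For $i<J$, stage $i$ runs a knockout tournament on $P_i$, with one bye in the first round. A match in round $l$ is an $\eta_l$-split with $\eta_l=1/(4l^2d^5)$, and its heavy block advances. The tournament produces a winner $W_i$ and $|P_i|-1=2|P_{i+1}|$ light blocks. Dilate each light block five times, and take unions in pairs to obtain $P_{i+1}$. Let $W_J$ be the only block of $P_J$, and let $Z$ be the union of $W_0,\ldots,W_J$.

Size: Round $l$ of stage $i$ has at most $2^{J-i+1-l}$ matches, each with $w$ times a polynomially bounded function of $l$ gates. Thus stage $i$ has $O(2^{J-i}w)$ gates, and the total is $O(pw)$.

Entropy: Let $E_i=\sum_{A\in P_i}e_A(5i)$. Lemma \ref{lem:ops} gives $E_i\geq e_{W_i}(5i)+2E_{i+1}$ for $i<J$. Also $E_J=e_{W_J}(5J)$ and $e_{W_i}\geq e_Z$. Together these give (\ref{eq:T}).

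Stability: Let $P_i$ contain $z_i$ ones, where $z_0=z$, and let stage $i$ contain $f_i$ faults. Suppose that $z_i\leq w/2$. If the tournament has no faults, each round receives at most $z_i$ ones, so the light blocks together contain at most $z_i\sum_l\eta_l\leq z_i/(2d^5)$ ones. The whole tournament is a sequence of comparators. By Observation \ref{ob:comp}, faults add at most $f_i$ to this number, and $W_i$ has at most $z_i+f_i$ ones. After the dilations and unions,
\[
z_{i+1}\leq d^5\Big(\frac{z_i}{2d^5}+2f_i\Big)+f_i\leq\frac{z_i}2+3d^5f_i .
\]
If $\gamma(z+f)\leq w$, induction gives $z_i\leq z+3d^5f\leq w/2$ for all $i$, which justifies the supposition. Summing the recursion gives $\sum_iz_i\leq2z+6d^5f$. Hence $Z$ has at most $2z+(6d^5+2)f\leq2z+\gamma f$ ones.
\end{IEEEproof}

Let $\rho=3/4$ and $\lambda=(\rho^{-1}+\rho^2)/2=91/96$. Let $L$ be the least integer with $\lambda^L\leq\rho^D/4$, so that $L=O(\log w)$. The two entropy inequalities combine as follows.

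\begin{lemma}\label{lem:walk}
Let $J\geq1$ and $p=2^{J+1}-1$. Suppose that blocks $Z_0,\ldots,Z_L$, not necessarily distinct, satisfy
\[
2e_{Z_i}(r)\geq e_{Z_{i+1}}(r-1)+e_{Z_{i+1}}(r+2)\qquad(0\leq i<L,\ r\geq0)
\]
and $\sum_{i=0}^J2^ie_{Z_0}(5i)\leq p$. Then $H(Y_{Z_L})\leq p/(p-2)$.
\end{lemma}
\begin{IEEEproof}
Put $R=H(Y_{Z_L})$. We show by induction on $i$ that
\begin{equation}\label{eq:walk}
e_{Z_{L-i}}(r)\geq R\big(1-\rho^{r+1}-\lambda^i\rho^{r-D}\big)\qquad(r\geq-1).
\end{equation}
For $i=0$, the left side equals $R$ if $r\geq D$, and the right side is nonpositive otherwise. For $r=-1$, the right side is always nonpositive. For $r\geq0$, averaging (\ref{eq:walk}) at $r-1$ and $r+2$ gives
\[
e_{Z_{L-i-1}}(r)\geq R\big(1-\lambda\rho^{r+1}-\lambda^{i+1}\rho^{r-D}\big).
\]
Since $\lambda<1$, this completes the induction.

Taking $i=L$ gives $e_{Z_0}(r)\geq R(1-\rho^r)$. As $2\rho^5<1/2$, we obtain
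\[
p\geq R\sum_{i=0}^J2^i(1-\rho^{5i})\geq R(p-2).
\]
\end{IEEEproof}

Both constructions below use the same parameters. Put $\beta=1/(10\gamma^2)$, and let $h\geq2$ and $1<c\leq h$. If $c\leq2$, let $b=1$ and let $p$ be the least number of the form $2^{J+1}-1$ with $p\geq2c/(c-1)$. If $c>2$, let $b=\lfloor c/2\rfloor$ and $p=7$. Choose $\Gamma$ with $h/(\beta b)\leq w=O(h/b)$. Since $c/4\leq b\leq c$, we have
\begin{equation}\label{eq:par}
\frac{bp}{p-2}\leq c,\quad \beta bw\geq h,\quad bw=O(h),\quad p=O\Big(\frac c{c-1}\Big),\quad L=O\Big(1+\log\frac hc\Big).
\end{equation}

\subsection{The Gap for Network Coding Instances}

The \emph{corresponding network} of a circuit has a node for each gate, together with $s$ and $t$. Its links are as follows:
\begin{enumerate}
\item An input gate receives $k$ links from $s$.
\item An AND gate $g$ receives $k$ links from $g'$ and $k$ links from $g''$.
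\item An OR gate $g$ receives $2\delta$ links from $g'$ and one link from $g''$.
\item The terminal receives $k$ links from each output gate.
\end{enumerate}
For a set $F$ of gates, possibly including inputs, evaluate the circuit with the gates of $F$ faulty and all other inputs $0$. Let $y(F)$ be the number of outputs equal to $0$, and put $\mu=\min_F(|F|+y(F))$.

\begin{lemma}\label{lem:real}
The corresponding network satisfies $h(\mathbb G)\geq\mu$. If it has an NCLE of rate $R$, there are compatible random variables for which each input gate has entropy at most one and the output gates have joint entropy at least $R$.
\end{lemma}
\begin{IEEEproof}
Given a cut $U$, let $F$ consist of the input gates in $U$, the AND gates in $U$ with a predecessor outside $U$, and the OR gates in $U$ with both predecessors outside $U$. Each of them contributes at least one to $\kappa(U)$. By induction in topological order, every gate in $U$ has the value $1$ when $F$ is faulty. Thus at least $y(F)$ outputs lie outside $U$, and $t$ contributes at least $(ky(F)-2\delta)^+\geq y(F)$. Hence $\kappa(U)\geq\mu$.

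Next, take a uniform message, and let $Y_g$ be the tuple of error-free symbols leaving $g$. By Lemma \ref{lem:net}, the variable of an input gate is determined by a single link. At an OR gate, we may omit either the links from $g'$ or the link from $g''$. The variables are therefore compatible, and those of the output gates determine the message.
\end{IEEEproof}

\begin{example}
Take three input gates, and let the outputs be their three pairwise ORs, with variables $Y_{12},Y_{13},Y_{23}$. Then $\mu=2$. Each input variable determines two of the output variables, so each pair of output variables has entropy at most one. By submodularity, $2H(Y_{12},Y_{13},Y_{23})\leq3$. Thus $h(\mathbb G)\geq2$ but $C(\mathbb G)\leq3/2$.
\end{example}

We can now determine how many links a given gap requires.

\begin{theorem}\label{thm:net}
Fix $\delta\geq1$. For an integer $h\geq2$ and a real number $1<c\leq h$, the smallest number of links in a single-source single-terminal network with $h(\mathbb G)\geq h$ and $C(\mathbb G)\leq c$ is
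\[
\Theta\Big(\frac{hc}{c-1}+h\log\frac hc\Big).
\]
This order is attained by networks in which every node other than $t$ has at most $4\delta+2$ incoming links.
\end{theorem}
\begin{IEEEproof}
Necessity: If such a network has $m$ links, (\ref{eq:codes}) gives
\[
m\geq\frac h2\log_k\frac h{3c}\qquad\text{and}\qquad m\geq\frac{(h-1)c}{c-1}\geq\frac h2\cdot\frac c{c-1}.
\]
The second inequality implies $m\geq h/2$, so the first gives $2m\geq\frac h2\log_k(h/c)$. The lower bound follows.

Sufficiency: Use the parameters in (\ref{eq:par}). Let $Z_0$ be the output of $\mathcal T_p$. For $0\leq i<L$, let $Z_{i+1}$ be the output of a new copy of $\mathcal R$ with input $Z_i$. The resulting circuit has the output block $Z_L$ and $O((p+L)w)$ gates.

Suppose that a set $F$ of $f\leq\beta w$ gates is faulty and that all other inputs are $0$. Counting faulty inputs as input ones, Lemma \ref{lem:T} shows that $Z_0$ has at most $\gamma f$ ones. If $Z_i$ has at most $2\gamma f$ ones, Lemma \ref{lem:R} applies because $\gamma(2\gamma f+f)\leq w$, and $Z_{i+1}$ also has at most $2\gamma f$ ones. Thus $y(F)\geq w-2\gamma f\geq\beta w$. It follows that $\mu\geq\beta w$.

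Take $b$ disjoint copies of this circuit, and let $\mathbb G$ be the network corresponding to all of them together. Since $\mu$ is additive over disjoint copies, Lemma \ref{lem:real} gives $h(\mathbb G)\geq\beta bw\geq h$.

For any NCLE, take the random variables of Lemma \ref{lem:real}. By (\ref{eq:R}) and (\ref{eq:T}), each copy satisfies the hypotheses of Lemma \ref{lem:walk}, so its output block has entropy at most $p/(p-2)$. Hence $C(\mathbb G)\leq bp/(p-2)\leq c$. The number of links is $O(bw(p+L))$, which has the required order by (\ref{eq:par}).
\end{IEEEproof}

\subsection{The Gap for Index Coding Instances}

A side information graph may have cycles. One copy of $\mathcal R$ with feedback can therefore replace the $L$ copies used above, and the logarithmic term disappears.

\begin{theorem}\label{thm:ind}
Fix $\delta\geq1$. For an integer $h\geq2$ and a real number $1<c\leq h$, the smallest number of messages in an index coding instance with $\tau(\mathcal G)\geq h$ and $\sigma(\mathcal G)\leq c$ is
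\[
\Theta\Big(\frac{hc}{c-1}\Big).
\]
This order is attained by instances in which every receiver holds at most $4\delta+2$ messages.
\end{theorem}
\begin{IEEEproof}
Necessity: Proposition \ref{prop:code} gives $n\geq(h-1)c/(c-1)$.

Sufficiency: Use the parameters in (\ref{eq:par}), and start with an input block $Z$. Form a complete binary tree of blocks with root $Z$ and depth $J+1$, in which every child is a separately computed erosion of its parent. Feed $p$ of the leaves into $\mathcal T_p$, and feed $Z$ into $\mathcal R$. Let $Z'$ be the union of the outputs of these two circuits. This circuit has $O(pw)$ gates. Close it into a loop by regarding each $Z(x)$ as an AND gate both of whose predecessors are $Z'(x)$.

For each gate, create $k+1$ messages, called its \emph{head} and its $k$ \emph{replicas}. The side information is as follows:
\begin{enumerate}
\item The receiver of a replica holds the other $k$ messages of the same gate.
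\item The receiver of the head of an AND gate $g$ holds all replicas of $g'$ and $g''$.
\item The receiver of the head of an OR gate $g$ holds the first $2\delta$ replicas of $g'$ and the last replica of $g''$.
\end{enumerate}
Let $\mathcal G$ consist of $b$ disjoint copies of this instance. It has $O(bpw)=O(hc/(c-1))$ messages.

We first bound the saving. Take the random vector of Lemma \ref{lem:ind}, consider one copy, and let $Y_g$ be the head of $g$. Then $H(Y_g)\leq1$. Each replica is a function of its head, because the other $2\delta$ symbols held by its receiver may be omitted. It follows that the variables $Y_g$ are compatible, also at the gates $Z(x)$.

In particular, $e_Z\leq e_{Z'}$, and $e_{Z'}$ is at most the output profile of each of $\mathcal R$ and $\mathcal T_p$. By (\ref{eq:R}) and (\ref{eq:T}), Lemma \ref{lem:walk} applies with $Z_0=\cdots=Z_L=Z$ and gives $H(Y_Z)\leq p/(p-2)$. All messages of the copy are functions of $Y_Z$. Summing over the copies gives $\sigma(\mathcal G)\leq bp/(p-2)\leq c$.

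Next, we show that any set of at most $\beta w$ messages of one copy misses a $\delta$-cycle of that copy. Declare the gates of these messages faulty, and let $f\leq\beta w$ be their number. For $X\subseteq\Gamma$, evaluate the circuit without its loop, setting $Z(x)=1$ exactly when $x\in X$ or $Z(x)$ is faulty. Let $\Psi(X)$ be the resulting set of ones of $Z'$. The map $\Psi$ is monotone.

Suppose that $|X|\leq8\gamma f$. Then $Z$ has $z\leq(8\gamma+1)f$ ones, and $\gamma(z+f)\leq10\gamma^2f\leq w$. By Lemma \ref{lem:ops} and induction, level $l$ of the tree contains at most $4^{-l}z+f\leq w/2$ ones in total. In particular, the leaves contain at most $z/16+f$ ones. Since also $\gamma(z/16+2f)\leq w$, the stability of both circuits applies, and
\[
|\Psi(X)|\leq\Big(\frac z2+\gamma f\Big)+\Big(\frac z8+2f+\gamma f\Big)+f\leq(7\gamma+4)f\leq8\gamma f .
\]
Iterating $\Psi$ from the empty set therefore reaches a fixed point $X$ with $|X|\leq8\gamma f<w$.

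In the evaluation for this $X$, some gates have the value $0$, and none of them is faulty. Each AND gate among them, including the gates $Z(x)$, has a predecessor with the value $0$. Each OR gate among them has both predecessors equal to $0$. Hence the messages of these gates form a $\delta$-cycle that avoids the given set. We conclude that $\tau(\mathcal G)\geq\beta bw\geq h$.
\end{IEEEproof}

\section{Comparison of Some Properties}\label{sec:prop}

We now compare the two problems with each other and with their conventional versions. First, the two theorems give the largest gap for an instance of a given size.

\begin{corollary}\label{cor:gap}
Fix $\delta\geq1$.
\begin{enumerate}
\item Over single-source single-terminal networks with at most $m$ links and $h(\mathbb G)\geq1$, the maximum of $h(\mathbb G)/C(\mathbb G)$ is $\Theta(m/\log m)$ as $m\to\infty$.
\item Over index coding instances with at most $n$ messages and $\tau(\mathcal G)\geq1$, the maximum of $\tau(\mathcal G)/\sigma(\mathcal G)$ is $\Theta(n)$ as $n\to\infty$.
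\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The lower bounds follow from Theorems \ref{thm:net} and \ref{thm:ind} with $c=3/2$. For the upper bounds, Proposition \ref{prop:code} gives $C(\mathbb G)\geq1$ and $\sigma(\mathcal G)\geq1$, which settles 2). For 1), put $y=h(\mathbb G)/C(\mathbb G)\leq h(\mathbb G)$. If $y\geq3$, then (\ref{eq:codes}) gives $m\geq\frac y2\log_k(y/3)$, so $y=O(m/\log m)$.
\end{IEEEproof}

\begin{remark}
For the scalar codes of \cite{KN}, the case $c=3/2$ reads as follows. There are networks with $O(h\log h)$ links that can route $h$ messages after any deletion of $2\delta$ incoming links per node, but have no NCLE for two messages over any field. There are index coding instances with $\tau(\mathcal G)=\Omega(n)$ whose optimal codelength is $n-1$ over every field.
\end{remark}

\begin{remark}
The bound of \cite[Lemma 3]{KN} uses the optimal error-free code after deleting $2\delta$ side information symbols per receiver, and can be sharper than $\sigma\leq\tau$. It is also far from tight. After any such deletion, every $\delta$-cycle still contains a directed cycle, so a feedback vertex set has size at least $\tau(\mathcal G)$. Thus, by the cycle-packing bound of \cite{Sey}, \cite{CASL} quoted in the introduction, every deletion from the instances of the previous remark allows $\Omega(n/(\log n\log\log n))$ transmissions to be saved.
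\end{remark}

Finally, we show that the loss in Theorem \ref{thm:net} is caused by requiring intermediate nodes to be correct. The same errors do little harm to these networks if only the terminal must be correct.

\begin{corollary}
Consider a network constructed in Theorem \ref{thm:net}, with up to $\delta$ incoming link errors at every node other than $s$. If intermediate outputs may depend on the errors, then every rate below $h$ is achievable with zero error at the terminal, over a sufficiently large alphabet.
\end{corollary}
\begin{IEEEproof}
Let each gate send one packet on all of its outgoing links, and let $s$ repeat one packet on the $k$ links to each input gate. Input gates, AND gates, and $t$ recover the packets sent to them by majority. At an OR gate $g$, a packet that appears on more than $\delta$ of the $2\delta$ links from $g'$ is the packet of $g'$. If there is no such packet, these links contain $\delta$ errors, and the link from $g''$ is correct. The gate forwards the packet thus identified. The errors therefore only select one predecessor for each OR gate.

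Fix a selection. If a set $F$ of gates meets all remaining paths from the inputs to the outputs, then $y(F)=0$, and so $|F|\geq\mu\geq h$. By Menger's theorem, there are $h$ vertex-disjoint such paths.

We finish as in \cite{KM}. Let $s$ send linear combinations of $h$ message vectors, and let each AND gate send a linear combination of its two packets. For each selection, the disjoint paths show that some $h\times h$ minor of the transfer matrix is a nonzero polynomial in the coefficients. There are finitely many selections, so over a large field one choice of coefficients makes all these minors nonzero. If each packet carries its $h$ global coefficients in a header, the terminal can decode. The rate tends to $h$ as the packet length grows.
\end{IEEEproof}

\section{Conclusions}\label{sec:con}

For fixed $\delta\geq1$, the smallest instances with a prescribed cut bound and a prescribed limit on the rate were determined up to constant factors for the two models of \cite{KN}. For single-source single-terminal networks with link errors, the worst-case gap is $\Theta(m/\log m)$, and repetition with majority decoding already achieves this guarantee. For index coding with side information errors, the gap is $\Theta(n)$, even when each receiver holds a bounded number of messages.

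The constants in the constructions are large, and their optimal dependence on $\delta$ was not determined. For the sharper index coding bound of \cite[Lemma 3]{KN}, the worst-case gap was located only within a factor $O(\log n\log\log n)$.

\begin{thebibliography}{99}
\bibitem{flow} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 4, 2000.
\bibitem{YC} R. W. Yeung and N. Cai, ``Network error correction,'' Parts I and II, \emph{Commun. Inf. Syst.}, vol. 6, no. 1, 2006.
\bibitem{KHEA} S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, ``Network error correction with unequal link capacities,'' arXiv:1011.3870.
\bibitem{KTT} O. Kosut, L. Tong, and D. Tse, ``Polytope codes against adversaries in networks,'' arXiv:1112.3307.
\bibitem{HLK} W. Huang, M. Langberg, and J. Kliewer, ``Connecting multiple-unicast and network error correction: Reduction and unachievability,'' arXiv:1504.04930.
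\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{Sey} P. D. Seymour, ``Packing directed circuits fractionally,'' \emph{Combinatorica}, vol. 15, no. 2, 1995.
\bibitem{CASL} M. A. R. Chaudhry, Z. Asad, A. Sprintson, and M. Langberg, ``On the complementary index coding problem,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{EEL} M. Effros, S. El Rouayheb, and M. Langberg, ``An equivalence between network coding and index coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 5, 2015.
\bibitem{ICSIE} J.-W. Kim and J.-S. No, ``Index coding with erroneous side information,'' arXiv:1703.09361.
\bibitem{KN} J.-W. Kim and J.-S. No, ``Equivalences between network codes with link errors and index codes with side information errors,'' arXiv:1705.09429.
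\bibitem{Gad} M. Gadouleau, ``Entropy of closure operators,'' arXiv:1307.6059.
\bibitem{DGGW} Z. Dvir, S. Gopi, Y. Gu, and A. Wigderson, ``Spanoids -- an abstraction of spanning structures, and a barrier for LCCs,'' arXiv:1809.10372.
\bibitem{KT} A. Kupavskii and N. Terekhov, ``Almost entropic matroids and $(k,L)$-systems,'' arXiv:2610.27892.
\bibitem{Tian} C. Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 32, no. 5, 2014.
\bibitem{AKS} M. Ajtai, J. Koml\'os, and E. Szemer\'edi, ``Sorting in $c\log n$ parallel steps,'' \emph{Combinatorica}, vol. 3, no. 1, 1983.
\bibitem{Pip} N. Pippenger, ``Selection networks,'' \emph{SIAM J. Comput.}, vol. 20, no. 5, 1991.
\bibitem{DELLM} I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes, ``Locally testable codes with constant rate, distance, and locality,'' in \emph{Proc. ACM STOC}, 2022.
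\bibitem{Koo} C.-Y. Koo, ``Broadcast in radio networks tolerating Byzantine adversarial behavior,'' in \emph{Proc. ACM PODC}, 2004.
\bibitem{LPS} C. Litsas, A. Pagourtzis, and D. Sakavalas, ``A graph parameter that matches the resilience of the certified propagation algorithm,'' in \emph{Proc. ADHOC-NOW}, 2013.
\bibitem{Lub} A. Lubotzky, \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.
\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, no. 5, 2003.
\end{thebibliography}

\end{document}
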